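# The Exact Inflation Threshold of a Localized Square-Root Ensemble Kalman Filter for Fully Observed, Symmetric Positive Definite Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much inflation a deterministic, localized, undersampled ensemble Kalman filter needs in the step limit. The model is perfect, linear, constant in time, and symmetric positive definite, with arbitrary dimension and coupling strength. Every variable is observed with independent errors, and square-root analyses on patches of at most $b$ variables are averaged with weights proportional to the local observation precisions. We show that this filter descends an energy, so that its anomalies converge from every initial ensemble. For $b\ge2$ we show that the filter with $N$ anomalies is almost surely stable on every such system if and only if $N>b$ and the anomalies are inflated at each step by at least $N/(N-b+1)$. Otherwise there is a model on which the error grows exponentially with positive probability. For $b=1$, two anomalies suffice without inflation unless the model has the eigenvalue one. We then compare the limit with the Kalman filter for spatially local models, treat general tapers in continuous time, and show that the symmetry of the model cannot be dropped.

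## 1 Introduction

The aim of this paper is to derive the inflation factor of a localized square-root ensemble Kalman filter exactly, for an ensemble of fixed size and a state of any dimension.

The ensemble Kalman filter (EnKF) [9] replaces the covariance of the Kalman filter by that of a small sample. In large problems it relies on two corrections. Localization [10, 11, 16] restricts each observation to nearby variables, and inflation [3] enlarges the spread at each step. Both are usually tuned by experiment. For a perfect linear model, a square-root filter with a full-rank ensemble needs neither. Heuristic accounts of the undersampled case give localization two opposing effects on the need for inflation [18].

Popov and Sandu [17] derived inflation for a scalar square-root filter with a perfect model. They extended their filter to several variables by localizing in an eigenbasis of the model, where it decouples, and left the multivariate, localized, undersampled problem for future work. The difficulty there is that the forecast couples what the analysis separates. The covariance no longer follows a Riccati recursion, and no noise is present to refresh the ensemble.

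Previous analyses of localization treat a single update [2], a noisy model with small observation errors [8], or a stochastic filter whose covariance is assumed to keep a local structure [20]. The closest work is that of Cheng, Sanz-Alonso and Waniorek [7]. They prove time-uniform accuracy of a blockwise square-root filter for perfect linear models made of weakly coupled hyperbolic blocks, with an ensemble that grows logarithmically in the number of blocks. They allow nonsymmetric models and partial observations, and they bound the error at finite steps. We work in the step limit, with a fully observed, symmetric positive definite model and the averaging rule of Assumption 3.1. In exchange we need no weak coupling, spatial decay, hyperbolicity or dependence of the ensemble on the dimension, and the answer is sharp. With $N$ anomalies, patches of at most $b<N$ variables and inflation $\lambda$, the worst asymptotic amplification of the error per step is exactly

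$$\frac{\lambda_*}{\lambda},\qquad \lambda_*=\frac{N}{N-b+1}.\tag{1.1}$$

For $N\le b$ it is unbounded.

The proof identifies the filter with a concave–convex iteration [21] for a Burer–Monteiro factorization [6] of a convex matrix problem, the ensemble being the low-rank factor. Two ideas are borrowed from that literature: averaging the second-order condition over the directions of the factor, from Mei, Misiakiewicz, Montanari and Oliveira [15], and a dimension count, from Boumal, Voroninski and Bandeira [5]. Energies of the same type are classical for symmetric neural networks [14].

Section 2 fixes the setting. Section 3 defines the filter and proves its convergence. In section 4 we bound the error amplification (subsection 4.1), show that the bound is exact (subsection 4.2), and describe the accuracy of the limit (subsection 4.3). Section 5 considers general tapers and nonsymmetric models, and section 6 concludes. General facts about iterations are collected in the appendix.

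## 2 Background

Consider a true state in $\mathbb R^n$ and observations of it,

$$x^{\rm t}_{i+1}=Mx^{\rm t}_i,\qquad y_i=x^{\rm t}_i+\eta_i .$$

**Assumption 2.1 (Model).** The matrix $M$ is symmetric positive definite and is known to the filter.

This covers the propagator $e^{F\Delta t}$ of any symmetric $F$, such as a discretized linear reaction–diffusion operator. Any number of modes may be unstable.

**Assumption 2.2 (Observations).** The errors $\eta_i\sim\mathcal N(0,R)$ are independent, and $R=\operatorname{diag}(r_1,\dots,r_n)\succ0$.

The filter carries a mean $\bar x$ and an $n\times N$ matrix $A$ of anomalies, scaled so that the ensemble covariance is $P=AA^\top$. An ensemble of $N+1$ members centered at its own mean takes this form after its anomalies are expressed in an orthonormal basis of $\mathbf 1^\perp$.

**Assumption 2.3 (Initial state).** The columns of $\sqrt N A^{\rm f}_0$ are independent samples from $\mathcal N(0,P_0)$ with $P_0\succ0$. The error $\bar x^{\rm f}_0-x^{\rm t}_0$ is a nondegenerate Gaussian. These two and the observation errors are mutually independent.

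We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, $\|\cdot\|$ for the operator norm, $\circ$ for the Schur product, and $e_j$ for the coordinate vectors.

## 3 The Localized Square-Root Filter (LSRF)

### 3.1 Definition of the LSRF

Take finitely many patches $Q_q\subset\{1,\dots,n\}$, each of at most $b$ variables and possibly overlapping. Patch $q$ gives observation $j\in Q_q$ a weight $w_{qj}\in(0,1]$. Let $C_q$ be the matrix with rows $(w_{qj}/r_j)^{1/2}e_j^\top$, $j\in Q_q$. For forecast anomalies $A$, put

$$Y_q=C_qA,\qquad T_q=(I+Y_q^\top Y_q)^{-1/2},\qquad S_q=(I+Y_qY_q^\top)^{-1/2}.$$

The local ensemble transform analysis [11] on patch $q$ has anomalies $AT_q$ and gain $AT_q^2Y_q^\top C_q$. Following the idea of [16], we average the local analyses.

**Assumption 3.1 (Averaging).** There are numbers $\beta_q>0$ such that the diagonal matrices $\Pi_q=\beta_qC_q^\top C_q$ sum to $I$.

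With $A=A^{\rm f}_i$ and an inflation factor $\lambda\ge1$, one step of the LSRF is

$$
\begin{aligned}
A^{\rm a}_i&=\sum_q\Pi_qAT_q, & A^{\rm f}_{i+1}&=\lambda MA^{\rm a}_i,\\
\bar x^{\rm a}_i&=\bar x^{\rm f}_i+K_i(y_i-\bar x^{\rm f}_i), & \bar x^{\rm f}_{i+1}&=M\bar x^{\rm a}_i,
\end{aligned}
\qquad K_i=\sum_q\Pi_qAT_q^2Y_q^\top C_q .
$$

Assumption 3.1 holds in three standard cases.

1. Single-variable patches, with $w=1$, any $R$, and $\beta_q=r_q$. This is the filter of [17, section 5], now used in a basis that need not diagonalize the model.
2. Disjoint patches covering the variables, with $w=1$ and $R=I$. This is Schur-product localization with a block taper.
3. All translates of one weighted window on a periodic grid, with $R=I$.

### 3.2 Properties of the LSRF

We first express the analysis through two symmetric matrices,

$$B=\sum_q\beta_qC_q^\top S_qC_q,\qquad J=\sum_q\beta_qC_q^\top S_q^2C_q .$$

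**Lemma 3.1.** We have $A^{\rm a}=BA$, $K=I-J$, and $0\prec J\preceq B\preceq I$.

*Proof.* Use $Y_qT_q=S_qY_q$, $Y_qT_q^2Y_q^\top=I-S_q^2$, $0\prec S_q\preceq I$, and Assumption 3.1. ∎

Thus the anomalies do not depend on the observed values, and the error $\xi_i=\bar x^{\rm a}_i-x^{\rm t}_i$ obeys

$$\xi_i=J_iM\xi_{i-1}+K_i\eta_i .\tag{3.1}$$

Next we show that a local analysis is the gradient of a convex function.

**Lemma 3.2.** The function $\psi(Y)=\operatorname{tr}(I+YY^\top)^{1/2}$ is real analytic, with $\nabla\psi(Y)=SY$ for $S=(I+YY^\top)^{-1/2}$. In an orthonormal basis where $S=\operatorname{diag}(t_j)$,

$$\nabla^2\psi(Y)[X,X]=\langle X,SX\rangle-\frac12\sum_{j,k}\frac{t_j^2t_k^2}{t_j+t_k}W_{jk}^2,\qquad W=XY^\top+YX^\top .\tag{3.2}$$

Moreover $0\prec\nabla^2\psi\preceq I$.

*Proof.* The square root is analytic on positive definite matrices. Differentiating $(S^{-1})^2=I+YY^\top$ in the direction $X$ shows that the derivative of $S^{-1}$ has entries $W_{jk}/(t_j^{-1}+t_k^{-1})$. Its trace is $\langle X,SY\rangle$, which gives the gradient. It also follows that

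$$\dot S_{jk}=-\frac{t_j^2t_k^2}{t_j+t_k}W_{jk}.$$

The Hessian is $\langle X,SX\rangle+\langle X,\dot SY\rangle$, and $\langle X,\dot SY\rangle=\frac12\langle \dot S,W\rangle$. This gives (3.2) and the upper bound.

The function $\psi$ is convex, being the nuclear norm of $[I\ \ Y]$. Its gradient $Z=SY$ has the smooth left inverse $Y=(I-ZZ^\top)^{-1/2}Z$, so the Hessian is also nonsingular. ∎

Define

$$G=(\lambda M)^{-1},\qquad \Phi(A)=\sum_q\beta_q\psi(C_qA),\qquad E(A)=\tfrac12\langle A,GA\rangle-\Phi(A),$$

and write $|X|_G^2=\langle X,GX\rangle$. Let $f$ be the map $A^{\rm f}_i\mapsto A^{\rm f}_{i+1}$.

**Lemma 3.3.** The energy $E$ has bounded sublevel sets. We have $f(A)=A-G^{-1}\nabla E(A)$, the derivative of $f$ is invertible everywhere, and

$$E(f(A))\le E(A)-\tfrac12|f(A)-A|_G^2 .\tag{3.3}$$

*Proof.* The function $\Phi$ grows at most linearly, which gives the first claim. By Lemmas 3.1 and 3.2, $\nabla\Phi(A)=BA$, so $f=G^{-1}\nabla\Phi$. If $X\ne0$ then some $C_qX\neq0$, so $\nabla^2\Phi\succ0$ and $Df$ is invertible.

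With $A'=f(A)$, convexity gives $\Phi(A')\ge\Phi(A)+\langle GA',A'-A\rangle$. Therefore

$$E(A')-E(A)\le\tfrac12|A'|_G^2-\tfrac12|A|_G^2-\langle GA',A'-A\rangle=-\tfrac12|A'-A|_G^2 .\qquad∎$$

### 3.3 LSRF convergence

Assumptions 2.1–2.3 and 3.1 are in force through the end of section 4.

**Theorem 3.1 (Finite ensemble convergence).** For every $N$ and every initial ensemble, $A^{\rm f}_i$ converges to a matrix $A$ with

$$(G-B)A=0 .\tag{3.4}$$

Almost surely the limit also satisfies $\nabla^2E(A)\succeq0$.

*Proof.* Apply Lemma A.1, whose hypotheses hold by Lemmas 3.2 and 3.3. The initial anomalies have a density. ∎

From now on $A,P,B,J,K$ without a step index denote the limits. We let

$$\varrho=\text{spectral radius of }JM=\max_{v\ne0}\frac{v^\top Jv}{v^\top M^{-1}v}.\tag{3.5}$$

This is a function of the initial ensemble, and by Lemma A.3 it decides the behavior of the error.

- If $\varrho<1$, the filter is *stable*. The conditional second moment $\mathbb E[\xi_i\xi_i^\top\mid A^{\rm f}_0]$ converges to the solution of
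$$\Sigma=JM\Sigma(JM)^\top+KRK^\top.\tag{3.6}$$
- If $\varrho>1$, the filter *diverges*. Almost surely $\liminf_i|\xi_i|^{1/i}\ge\varrho$.

*Remark.* Take $R=I$ and no localization. Then $J=I$ on a subspace of codimension at most $N$, so $\varrho$ is at least the $(N+1)$th largest eigenvalue of $M$, whatever the inflation. This is the familiar reason why localization is required once the unstable modes outnumber the anomalies [18].

## 4 Inflation in the LSRF

### 4.1 Analysis of the limit for a finite ensemble

Equation (3.4) constrains only the directions spanned by the ensemble. The second-order condition constrains every direction $v\in\mathbb R^n$, since $v$ can be added to any one of the $N$ anomalies.

Let $t_{qj}\in(0,1]$ be the eigenvalues of $S_q$, and put

$$\delta=\max_{q,j}\sum_{k\ne j}(1-t_{qk}).$$

Then $\delta\le b-1$, with strict inequality when $b\ge2$.

**Lemma 4.1.** If $\nabla^2E(A)\succeq0$, then

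$$NG\succeq\sum_q\beta_qC_q^\top\left[(N-1-\delta)S_q+S_q^3\right]C_q .\tag{4.1}$$

If in addition $\delta\le N-2$, then

$$\varrho\le\frac{N}{\lambda(N-\delta)} .\tag{4.2}$$

*Proof.* Fix a patch and work in an eigenbasis of $S$, so that $YY^\top=\operatorname{diag}(\gamma_j)$ with $t_j^2\gamma_j=1-t_j^2$. For $X=ue_l^\top$ we have $W_{jk}=u_jY_{kl}+u_kY_{jl}$. Summing over $l=1,\dots,N$,

$$\sum_lW_{jk}^2=u_j^2\gamma_k+u_k^2\gamma_j\quad(j\ne k),\qquad \sum_lW_{jj}^2=4u_j^2\gamma_j .$$

Substitution in (3.2) gives

$$\sum_l\nabla^2\psi(Y)[ue_l^\top,ue_l^\top]=\sum_ju_j^2\,t_j\Big[N-1+t_j^2-\sum_{k\ne j}\frac{t_j(1+t_k)}{t_j+t_k}(1-t_k)\Big].$$

Since $t_j(1+t_k)\le t_j+t_k$, this is at least $u^\top[(N-1-\delta)S+S^3]u$. Now take $u=C_qv$ in

$$0\le\sum_l\nabla^2E(A)[ve_l^\top,ve_l^\top]=Nv^\top Gv-\sum_q\beta_q\sum_l\nabla^2\psi(Y_q)[C_qve_l^\top,C_qve_l^\top].$$

This proves (4.1).

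For the second claim observe that

$$(N-1-\delta)t+t^3-(N-\delta)t^2=t(1-t)(N-1-\delta-t),\tag{4.3}$$

which is nonnegative on $(0,1]$ when $\delta\le N-2$. Hence $(N-\delta)J\preceq NG=N\lambda^{-1}M^{-1}$, and (3.5) gives (4.2). ∎

**Theorem 4.1 (Sufficient inflation).** Let $N>b$. Then $\varrho\le\lambda_*/\lambda$ almost surely. Moreover:

1. If $b\ge2$, the inequality is strict, so the filter is almost surely stable for every $\lambda\ge\lambda_*$.
2. If $b=1$, the filter is almost surely stable for every $\lambda>1$. It is also almost surely stable for $\lambda=1$, provided that $1$ is not an eigenvalue of $M$.

*Proof.* We have $\delta\le b-1\le N-2$, so Theorem 3.1 and Lemma 4.1 give everything except the last sentence.

Let $b=\lambda=1$, and suppose that $\varrho=1$. Then $Jv=Gv$ for some $v\ne0$. By (4.1) and (4.3),

$$\sum_q\beta_q(C_qv)^2\,t_q(1-t_q)(N-1-t_q)\le0 .$$

Thus $t_q=1$ whenever $C_qv\ne0$. It follows that $Jv=v$, and so $Mv=v$. ∎

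The bound involves neither $n$, $M$ nor $R$. In particular, with single-variable patches, three members track any number of coupled unstable modes.

When the model damps most directions in a patch, the ensemble can be smaller than the patch. We measure this by the local Hilbert–Schmidt norm

$$h=\max_q\sum_p\beta_p\,|C_qMC_p^\top| .$$

**Corollary 4.1.** Whatever the patch size, the filter is almost surely stable if $N\ge\max(3,4h^2)$ and $\lambda=1+h^2/N$.

*Proof.* By (3.4), $Y_q=\lambda\sum_p\beta_pC_qMC_p^\top S_pY_p$. Since $\|S_pY_p\|\le1$, we get $|Y_q|\le\lambda h$. The inequality $1-(1+\gamma)^{-1/2}\le\gamma/2$ then gives

$$\delta\le\tfrac12\lambda^2h^2\le\tfrac{25}{128}N\le N-2 .$$

With $x=h^2/N\le\frac14$, we have $\lambda(1-\delta/N)\ge1+x-\frac12x(1+x)^3>1$. Apply (4.2). ∎

*Remark.* Theorem 3.1 and the bound (4.2) persist when some variables are unobserved and are left unchanged by the analysis, provided that $\lambda\|UMU\|<1$, where $U$ projects onto those variables. One requires $\sum_q\Pi_q=I-U$, adds $U$ to $B$ and $J$, and adds $\frac12|UA|^2$ to $\Phi$. The proviso says that $G\succ U$, which keeps the sublevel sets of $E$ bounded. The right side of (4.1) gains the term $NU$.

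### 4.2 The optimal inflation factor

We now show that Theorem 4.1 cannot be improved, even with $R=I$ and disjoint, unweighted patches.

**Theorem 4.2 (Necessary inflation).** Let $\lambda\ge1$ and $\sigma_0>0$.

1. If $N>b$, $\sigma_0<\lambda_*/\lambda$ and $\epsilon\in(0,1)$, there are a model and a diagonal $P_0$ for which $\varrho>\sigma_0$ with probability at least $1-\epsilon$.
2. If $N\le b$, there is a model for which $\varrho>\sigma_0$ with positive probability.

For these models the event has positive probability for every $P_0\succ0$.

*Proof.* We specify $G$, which determines $M$. By Lemma A.1(b) and continuity, a local minimum of $E$ with $\varrho>\sigma_0$ has an open neighborhood of initial ensembles that all lead to $\varrho>\sigma_0$. Such a neighborhood has positive probability for every $P_0$.

*Case $N>b$.* Put $k=b-1$ and choose $\sigma\in(\sigma_0,\lambda_*/\lambda)$. As $1/(\lambda\sigma)>1-k/N$, there are $\tau\in(0,1)$ and $a>0$ with

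$$\frac1{\lambda\sigma}-1+(1-\tau)\Big(\frac kN-a\Big)\ge a .\tag{4.4}$$

Take $m$ patches, each with $k$ *strong* variables and one *weak* variable. The model does not couple the two kinds.

- On the strong variables, let $G=\tau I$.
- On the weak variables, let $G$ have the eigenvector $u=m^{-1/2}\mathbf 1$ with eigenvalue $1/(\lambda\sigma)$, and let its other eigenvalues be at least $2+1/a$.

Let $A_*$ have zero weak rows, and strong blocks $(\tau^{-2}-1)^{1/2}O_q$, where the $k\times N$ matrices $O_q$ have orthonormal rows and satisfy

$$\frac1m\sum_qO_q^\top O_q\succeq\Big(\frac kN-a\Big)I .\tag{4.5}$$

At $A_*$ we have $S_q=\operatorname{diag}(\tau,\dots,\tau,1)$. Thus $J$ is the identity on the weak variables, and $JM$ has the eigenvalue $\sigma$.

We check that $A_*$ is a local minimum. With zero weak rows, $E$ is a constant plus a sum of terms $\frac\tau2s^2-\sqrt{1+s^2}$ over the singular values $s$ of the strong blocks, and $A_*$ minimizes each term. Also $E$ is even in the weak rows. By (3.2), its Hessian on a weak perturbation $X$ with rows $x_q^\top$ is

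$$\langle X,GX\rangle-\sum_q\left(|x_q|^2-(1-\tau)|O_qx_q|^2\right).$$

The subtracted form lies between $0$ and $|X|^2$. Write $X=ug^\top+X'$ with $u^\top X'=0$. By (4.4) and (4.5), the Hessian is at least

$$a|g|^2-2|g||X'|+(1+1/a)|X'|^2,$$

which is positive definite. By Lemma A.2, $A_*$ is a local minimum.

It remains to show that such points are reached. Give the strong variables unit prior variance, and first set the weak rows to zero. Each strong block then keeps its singular vectors, while its singular values follow $s\mapsto s/(\tau\sqrt{1+s^2})$ and converge to $(\tau^{-2}-1)^{1/2}$. The limit has the form $A_*$, where the $O_q^\top O_q$ are independent, uniformly distributed projections of rank $k$, with mean $(k/N)I$. By the law of large numbers, (4.5) holds with probability at least $1-\epsilon/2$ once $m$ is large.

On that event the orbit enters the open neighborhood of $A_*$ described above after finitely many steps. By continuity, so does the orbit with the same strong rows and any sufficiently small weak rows. Fatou's lemma then gives $\Pr[\varrho>\sigma_0]\ge1-\epsilon$ when the prior variance of the weak variables is small enough.

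*Case $N=b$.* Take two patches, $t\in(0,1)$, and $\tau=t^3/2$. Let $G$ act by $S=\operatorname{diag}(\tau,\dots,\tau,t)$ on vectors $(z,z)$, and by $D=\operatorname{diag}(\Omega,\dots,\Omega,2t^3)$ on vectors $(z,-z)$. Writing the two blocks of $A$ as $Y\pm X$,

$$E=\langle Y,SY\rangle+\langle X,DX\rangle-\psi(Y+X)-\psi(Y-X).$$

This is even in $X$. At $X=0$ it is a convex function of $YY^\top$, minimized by the square matrix $Y=(S^{-2}-I)^{1/2}$. For this $Y$ and $X=e_bx^\top$, (3.2) gives

$$\nabla^2\psi(Y)[X,X]=t^3x_b^2+\frac{t\tau(1+t\tau)}{t+\tau}\sum_{j<b}x_j^2\le t^3|x|^2 .$$

Hence the Hessian of $E$ in $X$ is positive definite on the last row, and on all rows once $\Omega$ is large. By Lemma A.2 we have a local minimum. There $J=S^2$ on each patch, so $JM$ has the eigenvalue $1/(2\lambda t)$ on $(e_b,-e_b)$. Take $t$ small.

*Case $N<b$.* Take one patch and $M=\sigma I_b$ with $\sigma>\sigma_0$. The matrix $J$ always has the eigenvalue one, so $\varrho=\sigma$. ∎

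The first construction explains the value of $\lambda_*$. Each patch damps a large-scale mode along the $b-1$ ensemble directions occupied by its own strong variables. The mode cannot avoid the directions of all the patches at once, so it loses nearly a fraction $(b-1)/N$ of its amplitude in each analysis. Its spread then collapses while its error keeps growing.

Theorems 4.1 and 4.2 together give the main result.

**Theorem 4.3 (Exact inflation threshold).** Fix $N,b\ge1$ and $\lambda\ge1$. Over all systems satisfying Assumptions 2.1–2.3 and 3.1,

$$\sup\ \operatorname{ess\,sup}\varrho=\begin{cases}\dfrac{N}{\lambda(N-b+1)},&N>b,\\[2mm] \infty,&N\le b.\end{cases}$$

For $b\ge2$, the LSRF is almost surely stable on all these systems if and only if $N>b$ and $\lambda\ge N/(N-b+1)$. If either condition fails, it diverges with positive probability on one of them.

Thus, already with two variables per patch, no finite ensemble size removes the need for inflation over this class of models, although the filter is deterministic and the model is linear and perfect.

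### 4.3 Accuracy of the limit

We next compare the stable limit with the Kalman filter. For this comparison let $R=I$ and $w=1$. The patches induce the taper

$$L_{jk}=\sum_{q:\ j,k\in Q_q}\beta_q .$$

The Kalman analysis covariance has inverse $M^{-i}P_0^{-1}M^{-i}+\sum_{l=0}^iM^{-2l}$. Bounding $P_0$ between multiples of $I$ shows that this covariance, which is also the Kalman gain, tends to $P_*=I-J_*$, where $J_*=\min(M^{-1},1)^2$.

**Theorem 4.4 (Comparison with the Kalman filter).** Let $R=I$, $w=1$, $\kappa^{-1}I\preceq M\preceq\kappa I$ and $0<\epsilon\le\frac13$. Suppose that

$$\|M^{-1}-L\circ M^{-1}\|\le\epsilon^2,\qquad N\ge b/\epsilon^2,\qquad\lambda=1+\epsilon .$$

Then almost surely the filter is stable, and

$$0\le\tfrac1n\operatorname{tr}(\Sigma-P_*)\le34\kappa^6\epsilon .$$

*Proof.* Choose orthonormal eigenbases of the $S_q$ and of $G$. For each eigenpair $(t,z)$ of $S_q$ and $(g,u)$ of $G$, place the mass $\beta_q(z^\top C_qu)^2/n$ at the point $(t,g)$. This defines a probability measure $\nu$ with

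$$\int\phi_1(t)\phi_2(g)\,d\nu=\frac1n\sum_q\beta_q\operatorname{tr}\left[C_q^\top\phi_1(S_q)C_q\,\phi_2(G)\right].$$

Put $\gamma(t)=t^{-2}-1$ and $\bar g=\min(g,1)$. We will use the following consequence of Assumption 3.1:

$$\Big|\sum_q\beta_qC_q^\top X_q\Big|^2\le\sum_q\beta_q|X_q|^2 .\tag{4.6}$$

Taking $X_q=S_qY_q$ gives $|BA|^2\le n$, so $\operatorname{tr}P\le\lambda^2\kappa^2n\le2\kappa^2n$. We have $\gamma(S_q)=C_qPC_q^\top$, and $\operatorname{tr}BP=\operatorname{tr}GP$ by (3.4). Therefore

$$\int\gamma(t)(g-t)\,d\nu=\tfrac1n\operatorname{tr}\left[(L\circ P)G-BP\right]=\tfrac1n\operatorname{tr}\left[(L\circ G-G)P\right]\le2\kappa^2\epsilon^2 .$$

By (4.1), $(N-b)B\preceq NG$, and so $B-G\preceq\epsilon^2I$. As $0\le\gamma(\bar g)\le2\kappa^2$,

$$\int\gamma(\bar g)(t-g)\,d\nu=\tfrac1n\operatorname{tr}\left[(B-G)\,\gamma(\min(G,1))\right]\le2\kappa^2\epsilon^2 .$$

Since $\gamma'\le-2$ on $(0,1]$, we have $(\gamma(t)-\gamma(\bar g))(g-t)\ge2(t-\bar g)^2$, both for $g\le1$ and for $g>1$. Adding the last two displays gives $\int(t-\bar g)^2d\nu\le2\kappa^2\epsilon^2$.

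Also $|\min(\lambda g,1)-\bar g|\le\epsilon$. Thus (4.6), with $X_q=S_q^2C_q-C_qJ_*$, yields

$$|K-P_*|^2=|J-J_*|^2\le n\int\left(t^2-\min(\lambda g,1)^2\right)^2d\nu\le4(\sqrt2\kappa+1)^2\epsilon^2n\le25\kappa^2\epsilon^2n .$$

Completing the square in (3.6),

$$\Sigma-P_*=JM(\Sigma-P_*)MJ+\Delta,\qquad\Delta=(K-P_*)(I+MP_*M)(K-P_*)\succeq0 .$$

Here $I+MP_*M=\max(M^2,1)$, so $\operatorname{tr}\Delta\le25\kappa^4\epsilon^2n$.

By Theorem 4.1, $\varrho^{-1}\ge(1+\epsilon)(1-\epsilon^2)\ge1+\epsilon/2$. Hence the filter is stable and $\sum_{l\ge0}\varrho^{2l}\le4/(3\epsilon)$. Conjugating $JM$ by $M^{1/2}$ makes it symmetric, so $\|(JM)^l\|\le\kappa\varrho^l$. Taking the trace of $\Sigma-P_*=\sum_l(JM)^l\Delta(MJ)^l$ completes the proof. ∎

For sliding cubes of side $\ell$ on a periodic $d$-dimensional grid, $1-L_{jk}\le\operatorname{dist}_1(j,k)/\ell$. If $\max_j\sum_k\operatorname{dist}_1(j,k)\,|(M^{-1})_{jk}|\le c$, the first hypothesis holds for $\ell\ge c/\epsilon^2$. An ensemble of size $O(\epsilon^{-2d-2})$ then suffices on every grid large enough to contain the cubes.

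A larger, though still undersampled, ensemble removes the sampling error from the gain altogether. Return to general $R$ and $w$, and let $s$ be the number of pairs $j\le k$ that share a patch.

**Theorem 4.5 (Disappearance of the sampling error).** Fix $\lambda$, $R$ and the patches. For Lebesgue almost every $M$, the limiting gain almost surely equals a deterministic matrix, the same for every $P_0$ and every $N$ with $N(N+1)/2>s$.

*Proof.* We follow the dimension count of [5]. The matrix $B$ lies in a fixed linear space of dimension $s$. If $A$ has rank $N$, then by (3.4) the matrix $G-B$ has nullity at least $N$. Symmetric matrices with this property have codimension $N(N+1)/2>s$, so $G$ then lies in a fixed null set.

For any other $G$, choose a unit vector $g$ with $Ag=0$. For $X=vg^\top$ the terms $W$ in (3.2) vanish, so $\nabla^2E\succeq0$ gives $G-B\succeq0$. Together with $(G-B)P=0$, this is the optimality condition for the convex problem

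$$\min_{P\succeq0}\ \tfrac12\operatorname{tr}GP-\sum_q\beta_q\operatorname{tr}(I+C_qPC_q^\top)^{1/2},$$

whose gradient is $\frac12(G-B)$. The trace of the square root is strictly concave, so all minimizers share the matrices $C_qPC_q^\top$. These determine $K$. ∎

For single-variable patches $s=n$, and $N\ge\sqrt{2n}$ is enough.

## 5 Extending the LSRF

### 5.1 General tapers in continuous time

Let $F$ be symmetric, and let $dx^{\rm t}=Fx^{\rm t}dt$ be observed through $dy=x^{\rm t}dt+dV$, with $V$ a standard Brownian motion. Let $L$ be any positive semidefinite taper with unit diagonal and nonnegative entries. The Schur-localized square-root filter (compare [4]) with inflation rate $\omega\ge0$ is

$$\dot A=(F+\omega I-\tfrac12K)A,\qquad K=L\circ AA^\top,\qquad d\bar x=F\bar x\,dt+K(dy-\bar x\,dt).$$

Its error has drift matrix $F-K$. Put

$$\ell=\max_j\sum_kL_{jk},\qquad \mu=\max\Big\{0,\ \max_j\Big(F_{jj}+\sum_{k\ne j}|F_{jk}|\Big)\Big\}.$$

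**Theorem 5.1.** The anomalies converge, and for almost every initial ensemble the limit satisfies

$$F-K\preceq\Big(\frac{\ell(\mu+\omega)}N-\omega\Big)I .$$

In particular, the limiting error dynamics is exponentially stable if $N>\ell$ and $\omega>\ell\mu/(N-\ell)$.

*Proof.* The anomalies follow the gradient flow of the coercive polynomial

$$\tfrac18\sum_{j,k}L_{jk}P_{jk}^2-\tfrac12\langle A,(F+\omega I)A\rangle .$$

Bounded trajectories of analytic gradient flows converge [13]. The argument of Lemma A.1(c), applied to the time-one map, shows that the Hessian at the limit is positive semidefinite for almost every initial ensemble.

Let $p=P_{jj}$ be the largest limiting variance, so that $|P_{jk}|\le p$ for all $k$. The $(j,j)$ entry of $\frac12KP=(F+\omega I)P$ gives $\frac12p^2\le(\mu+\omega)p$. Hence $p\le2(\mu+\omega)$.

The Hessian in a direction $X$ is

$$\langle X,(\tfrac12K-F-\omega I)X\rangle+\tfrac14\sum_{j,k}L_{jk}(XA^\top+AX^\top)_{jk}^2 .$$

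Summing over $X=ve_l^\top$, $l=1,\dots,N$, and using $K\succeq0$,

$$Nv^\top(F+\omega I)v\le\tfrac{N+1}2v^\top Kv+\tfrac12\sum_{j,k}v_j^2L_{jk}P_{kk}\le Nv^\top Kv+\ell(\mu+\omega)|v|^2 .\qquad∎$$

### 5.2 Nonsymmetric models

Without symmetry no model-independent inflation factor exists, even for two variables.

**Theorem 5.2.** Take $n=2$, $R=I$ and single-variable patches. For every $\lambda\ge1$ there is a matrix $M$ with distinct positive eigenvalues on which the LSRF diverges with positive probability, for every $N$ and every $P_0\succ0$.

*Proof.* For small $\epsilon>0$ let $B=\operatorname{diag}(2\epsilon,\epsilon)$ and $c=\epsilon^{-3/2}$. Let $a_j=(B_{jj}^{-2}-1)^{1/2}$, and choose $z$ with $a_1z_1=1-c$ and $a_2z_2=c$. Put

$$Z=\tfrac12(I+az^\top),\qquad M=\lambda^{-1}ZB^{-1}.$$

Then $Za=a$, and for every integer $k$,

$$\operatorname{tr}ZB^k=\tfrac12\epsilon^k\left[2^{k+1}+1-(2^k-1)c\right],\qquad\det ZB^k=\tfrac12(2\epsilon^2)^k .$$

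The case $k=-1$ shows that $M$ has distinct positive eigenvalues. As $\epsilon\to0$, the spectral radius of $ZB^2$ tends to zero, and that of $ZB$ tends to infinity.

For every $N$, the forecast covariance follows the smooth map

$$P\mapsto\lambda^2MB(P)PB(P)M^\top,\qquad B(P)=\operatorname{diag}\left((1+P_{jj})^{-1/2}\right),$$

which fixes $aa^\top$. Its derivative there preserves the plane $\{ua^\top+au^\top\}$, on which it acts by $u\mapsto\lambda MB^3u=ZB^2u$. For $v\perp a$ we have $v^\top Z=\frac12v^\top$, so the derivative multiplies $v^\top\dot Pv$ by $\frac14$. This accounts for all three eigenvalues.

Hence $aa^\top$ is attracting for small $\epsilon$, and $J_i\to B^2$ on a nonempty open set of initial ensembles. The spectral radius of $B^2M$ equals that of $\lambda^{-1}ZB$, which exceeds one for small $\epsilon$. Apply Lemma A.3. ∎

## 6 Conclusions

For a fully observed, perfect, symmetric positive definite model, the LSRF descends an energy and almost surely avoids its strict saddle points. Averaging the second-order condition over the ensemble bounds the error amplification in every direction of the state space, including those the ensemble does not span.

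For $N>b\ge2$ this gives $N/(N-b+1)$ as the least inflation factor that works for every such system. The step-wise factors of the scalar filter in [17] tend to one, whereas this factor is constant, because it offsets a loss of spread that recurs at every localized analysis.

We have not bounded the time needed to approach the limit. Theorem 5.2 shows that a theory for nonsymmetric models must involve properties of the model. Updating unobserved variables through cross-covariances also falls outside the gradient structure used here, and we leave it open.

## Appendix A: Useful results on iterations

We use two classical theorems.

*Łojasiewicz inequality* [13]. If $E$ is real analytic near a critical point $A_*$, there are $c>0$ and $\theta\in(0,1)$ such that $|E(A)-E(A_*)|^\theta\le c|\nabla E(A)|$ near $A_*$.

*Center-stable manifold theorem* [19, Theorem III.7]. Let $A_*$ be a fixed point of a smooth local diffeomorphism whose derivative there has an eigenvalue of modulus greater than one. Then $A_*$ has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ disc of positive codimension.

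The next lemma follows the arguments of [1, 12].

**Lemma A.1.** Let $E$ be real analytic with bounded sublevel sets, let $G\succ0$, and let $f(A)=A-G^{-1}\nabla E(A)$ satisfy (3.3).

(a) Every orbit converges to a critical point.

(b) If $A_*$ is a local minimum, orbits starting close enough to $A_*$ have their limits in any prescribed neighborhood of $A_*$.

(c) If $Df$ is invertible everywhere, then for almost every initial point the limit satisfies $\nabla^2E\succeq0$.

*Proof.* Let $A_*$ be a critical point and put $u(A)=E(A)-E(A_*)$. On a small ball $\mathcal B$ about $A_*$ we have $|u(A)|^\theta\le c|f(A)-A|_G$. If $A\in\mathcal B$ and $u(f(A))\ge0$, then (3.3) and the concavity of $u^{1-\theta}$ give

$$|f(A)-A|_G\le\frac{2c}{1-\theta}\left(u(A)^{1-\theta}-u(f(A))^{1-\theta}\right).\tag{A.1}$$

If $u(A)=0$, both sides vanish. The right side telescopes. So an orbit that starts close enough to $A_*$, and has $u(f(A))\ge0$ at each of its points $A\in\mathcal B$, never leaves $\mathcal B$ and has finite length.

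For (a), the orbit is bounded and its steps tend to zero by (3.3). It therefore has a critical accumulation point $A_*$, and $u\ge0$ along the orbit. Apply the previous paragraph from a step at which the orbit is close to $A_*$.

For (b), shrink $\mathcal B$ until $u\ge0$ on $f(\mathcal B)$ and the closure of $\mathcal B$ lies in the prescribed neighborhood.

For (c), at a critical point where $\nabla^2E\not\succeq0$, the derivative $Df=I-G^{-1}\nabla^2E$ has an eigenvalue greater than one. Cover all such points by countably many open neighborhoods from the center-stable manifold theorem. An orbit converging to one of these points eventually stays in one of the neighborhoods, and so meets one of countably many null sets. Preimages of null sets under a local diffeomorphism are null. ∎

**Lemma A.2.** Let $E(Y,X)$ be smooth and even in $X$. Suppose that $Y_*$ minimizes $E(\cdot,0)$, and that the Hessian in $X$ is positive definite at $(Y_*,0)$. Then $(Y_*,0)$ is a local minimum.

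*Proof.* Evenness gives $\nabla_XE(Y,0)=0$, and $E$ is convex in $X$ near $(Y_*,0)$. Hence $E(Y,X)\ge E(Y,0)\ge E(Y_*,0)$ there. ∎

**Lemma A.3.** Let $M$ be invertible, let Assumptions 2.2 and 2.3 hold, and condition on an initial ensemble for which $J_i\to J$. Let $\varrho$ be the spectral radius of $JM$. If $\varrho<1$, the second moment of $\xi_i$ converges to the solution of (3.6). If $\varrho>1$, then $\liminf_i|\xi_i|^{1/i}\ge\varrho$ almost surely.

*Proof.* By (3.1), the second moment is updated by the affine maps $\Sigma\mapsto J_iM\Sigma(J_iM)^\top+K_iRK_i^\top$. If $\varrho<1$, these converge to an affine map that is a contraction in a suitable norm. This gives the first claim.

Let $\varrho>1$, and put $\Psi_i=J_iM\cdots J_1MJ_0$, which is invertible. Split $\mathbb R^n=\mathcal U\oplus\mathcal V$ into the invariant subspaces of $JM$ for the eigenvalues of modulus equal to $\varrho$ and less than $\varrho$. For small $\epsilon$, choose norms on them in which $JM$ multiplies lengths by at least $\varrho-\epsilon$ and by at most $\varrho-3\epsilon$, respectively. Use the maximum of the two norms on $\mathbb R^n$.

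Once $\|J_iM-JM\|\le\epsilon$ in this norm, $J_iM$ preserves the cone where the $\mathcal U$ component is the larger one, and it multiplies lengths there by at least $\varrho-2\epsilon$. Hence $\liminf_i\|\Psi_i\|^{1/i}\ge\varrho$.

Finally, condition also on the observation errors. Then $\xi_i$ is $\Psi_i(\bar x^{\rm f}_0-x^{\rm t}_0)$ plus a constant. Its component along the leading left singular vector of $\Psi_i$ is Gaussian, with standard deviation at least a fixed multiple of $\|\Psi_i\|$. Thus $\Pr[\,|\xi_i|\le i^{-2}\|\Psi_i\|\,]=O(i^{-2})$, and the Borel–Cantelli lemma gives the second claim. ∎
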